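\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{\z@}{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\tO}{\widetilde O}
\newcommand{\hV}{\widehat V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
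\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Perm}{Perm}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}

\title[Permutation Synchronization under Oblivious Corruption]
{Recovery Theory for Permutation Synchronization under Oblivious Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of $n$ uniformly random permutations of $m$ objects from relative permutations that are correct with probability $\pi_0$ and are otherwise taken from an arbitrary array. We assume only that this array is independent of the ground truth. Its entries may be biased, dependent, or consistent around cycles. With complete observations, we compute in time polynomial in $n$ and $m$ a short list that contains the ground truth exactly, provided that $\pi_0\ge n^{-1/3}\log^Cn$ for $m\ge3$, or $\pi_0\ge n^{-1/4}\log^Cn$ for $m=2$. For every fixed $m$ we prove a low-degree lower bound with the same exponent, in contrast with the exponent $1/2$ of uniform corruption. The list has size $\pi_0^{-2-o(1)}\log^Cn$, which is nearly optimal for fixed $m$. When $m\ge\log n$, the condition improves to $\pi_0\ge n^{-1+\epsilon}$. We also give guarantees on observation graphs of polylogarithmic degree.
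\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ images, each listing the same $m$ objects in an unknown order $P_i\in\Perm(m)$. A pairwise matcher reports estimates of the relative permutations $P_iP_j^\top$, and most reports may be wrong. Permutation synchronization is the task of reconstructing $P_1,\dots,P_n$ from these reports, up to a renaming of the objects.

Guarantees that tolerate a vanishing fraction of correct reports usually assume that the wrong reports cancel each other. This paper removes that assumption. A pair is observed with probability $p$, and an observed pair is correct with probability $\pi_0$. The other reports are copied from an \emph{arbitrary} array, chosen without knowledge of a uniformly random ground truth (Definition~\ref{def:model}). We call this \emph{oblivious corruption}. The array may favor particular matches, and it may contain many rival solutions that fit the data better than the ground truth does. The goal is therefore a short list containing the ground truth.

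\paragraph{Previous works}
Spectral, semidefinite and projected power methods for synchronization are developed in \cite{PKS,Ling,CGH,CC}. Our starting point is the analysis of the projected power method by Huroyan and Lerman~\cite{HL}. For $p=1$ and fixed $m$, they obtain exact recovery under uniform corruption when $\pi_0\ge C\sqrt{\log n/n}$. They also isolate what their argument needs: corruptions that are independent across pairs and have mean $m^{-1}\one\one^\top$. Their one-step analysis uses only the measurements incident to one block. If the ground truth is random, then on such a star the matrices $P_i^\top U_{ij}P_j$ are independent and uniform for \emph{every} corruption array $(U_{ij})$. This suggests asking whether both hypotheses can be dropped. The difficulty is to find an initial estimate.

Guarantees for fully adversarial corruption, such as those in~\cite{LS}, require most measurements to be correct. Cucuringu and Tyagi~\cite{CT} analyze random mixtures of several consistent angular solutions with separated weights. Random planting in an adversarial host has been studied for colorings~\cite{DF,BHSV} and cliques~\cite{ABD}. The closest technique is that of Buhai, Hua, Steurer and V\'ari-Kakas~\cite{BHSV}, who locate a randomly planted partition in the dominant eigenspace and enumerate that space. Here its dimension can be as large as about $\pi_0^{-2}$, and enumeration is exponential in the dimension. We know of no earlier polynomial-time guarantee for our model with polynomially small $\pi_0$.

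Several ingredients have precedents in tensor decomposition: sums of Kronecker products of moment slices~\cite{HSSS}, spectral constraints that force a convex relaxation to spread its mass~\cite{MSS}, and the separation of components by random slices~\cite{GVX,VX}. Our lower bound combines quiet planting~\cite{BKW} with the Hermite calculation for non-Gaussian component analysis~\cite{MW,DH}. For large $m$ we adapt the consistent-cycle test discussed by Wang and Singer~\cite{WS} for rotations.

\paragraph{Main results}
Set $\alpha_2:=1/4$ and $\alpha_m:=1/3$ for $m\ge3$. Theorem~\ref{th:main} shows that, for every $m\ge2$ and every corruption array, the condition
\[
p\pi_0\ge n^{-\alpha_m}\log^{C}n
\]
suffices for exact list recovery in time polynomial in $n$ and $m$. The list has size $(p\pi_0)^{-2-o(1)}\log^Cn$.

For $p=1$ and fixed $m$, we match both the exponent and the list size. Theorem~\ref{th:lower} constructs corruptions with $\pi_0=n^{-\alpha_m-\epsilon}$ for which list recovery would solve a testing problem on which all polynomials of degree $n^{\epsilon/2}$ fail. Proposition~\ref{prop:list} shows that lists of size $c/(\pi_0^2\log n)$ are necessary regardless of running time.

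\paragraph{Signal scales and scope}
With complete observations, the tolerable fraction of correct measurements is as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{lll}
Objects & Polynomial-time recovery & Obstruction\\ \hline
$m=2$ & $\pi_0\ge n^{-1/4}$ & low-degree hardness at $n^{-1/4-\epsilon}$\\
fixed $m\ge3$ & $\pi_0\ge n^{-1/3}$ & low-degree hardness at $n^{-1/3-\epsilon}$\\
$m\ge\log n$ & $\pi_0\ge n^{-1+\epsilon}$ & clean graph disconnected at $n^{-1}$
\end{tabular}
\end{center}
The corruption can hide the signal among about $k=\pi_0^{-2}$ directions of the same strength. Third moments reveal it when $k^{3/2}\ll n$. For $m=2$ they vanish, and fourth moments require $k^2\ll n$. The main work is to reach these scales when the competing directions are chosen by an adversary.

On sparse graphs, $np\pi_0^8\ge\log^Cn$ suffices for every $m$ (Corollary~\ref{cor:sparse}). We do not claim that the exponent $8$ is optimal. The algorithms are given $p$ and $\pi_0$, and their running times are large polynomials. As usual, a low-degree bound is evidence of hardness~\cite{KWB} and is not a lower bound against all algorithms.

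\paragraph{Structure of this paper}
Section~\ref{sec:setting} defines the model and Section~\ref{sec:method} the algorithm. Section~\ref{sec:theory} proves the recovery guarantees and then the lower bounds. Appendix~\ref{sec:sparse} treats sparse observations.

\section{Mathematical Setting for Oblivious Corruption}\label{sec:setting}

Write $\Perm(m)$ for the $m\times m$ permutation matrices, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product.

\begin{definition}[Oblivious corruption model]\label{def:model}
Let $P_1,\dots,P_n$ be uniform on $\Perm(m)$. For $i<j$, let $A_{ij}\sim\operatorname{Bernoulli}(p)$ and $C_{ij}\sim\operatorname{Bernoulli}(\pi_0)$. All these variables are independent. Let $(U_{ij})_{i<j}$ be any array of permutation matrices that is deterministic, or random and independent of them. We observe
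\[
L_{ij}=A_{ij}\bigl(C_{ij}P_iP_j^\top+(1-C_{ij})U_{ij}\bigr),\qquad L_{ji}=L_{ij}^\top,\qquad L_{ii}=0 .
\]
A list \emph{contains the ground truth} if it includes $\bar PR$ for some $R\in\Perm(m)$, where $\bar P=[P_1^\top,\dots,P_n^\top]^\top$.
\end{definition}

Uniform corruption with a deterministic ground truth reduces to this model upon replacing $L_{ij}$ by $R_iL_{ij}R_j^\top$ with independent uniform $R_i$. In the recovery proofs we condition on $(U_{ij})$.

Put $\theta:=p\pi_0$. The \emph{label} $\xi_i\in[m]$ is the object listed first in image $i$, so that $(P_iP_j^\top)_{11}=\one\{\xi_i=\xi_j\}$. Let $r:=m-1$ and fix simplex vectors $v_1,\dots,v_m\in\R^r$ with
\[
\langle v_a,v_b\rangle=m\one\{a=b\}-1,\qquad \sum_av_a=0,\qquad \frac1m\sum_av_av_a^\top=I_r .
\]
We will recover most labels on half of the images. A voting step then gives all of $\bar P$.

\section{Moment Filtering Method}\label{sec:method}

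This section concerns $m\le\log n$; larger $m$ is treated in Theorem~\ref{th:cycles}. Set
\[
k:=\theta^{-2},\quad N:=\lfloor n/2\rfloor,\quad d:=r+N,\quad \sigma:=n^{1/6},\quad \beta:=30\log n,\quad \kappa:=1/\log n,
\]
and let $C_1$ be a large absolute constant. Fix disjoint sets $\cI,\cI'\subset[n]$ of size $N$, except that $\cI':=\cI$ when $m=2$. Primed objects refer to $\cI'$. The matrix $\Pi$ projects orthogonally to $\one$. We identify tensors with matrices by $(Y\otimes Y')A=YAY'^\top$, and $\tr_2$ is the partial trace over the second factor.

\paragraph{Scores and features}
Independently for $i<j$, draw $\tau_{ij}\in[-1,1]$ with density $t\mapsto\frac12(1+(L_{ij})_{11}t/2)$. Let $X$ be the symmetric matrix with zero diagonal and $X_{ij}=6m\tau_{ij}/\theta$. Fix a smooth $f:\R\to[0,1]$ that vanishes on $[-1/3,1/3]$ and equals one outside $(-2/3,2/3)$. Define
\begin{equation}\label{eq:features}
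M:=N^{-1}\Pi X_{\cI\cI}\Pi,\qquad G:=f(M),\qquad K:=\Pi X_{\cI\cI'}\Pi .
\end{equation}
The feature matrices are $[0,G]$ and $[0,G']\in\R^{N\times d}$, padded with $r$ zero columns.

\paragraph{Moment operator}
Let $m\ge3$. Given matrices $Y,Y'$ with rows $y_x,y'_{x'}\in\R^d$ and a kernel $K=(K_{xx'})$, let $\cD_KA:=K\circ A$ and
\[
\cK:=(Y\otimes Y')^\top\cD_K(Y\otimes Y'),\quad
\cB_1:=(I\otimes Y')^\top\cD_K(Y\otimes Y'),\quad
\cB_2:=(Y\otimes I)^\top\cD_K(Y\otimes Y').
\]
The moment operator of the triple $(Y,Y',K)$ is the real symmetric operator $\cH$ given by
\begin{equation}\label{eq:H3}
\cV:=I+\sigma^{-2}(\cB_1^\top\cB_1+\cB_2^\top\cB_2),\qquad
\cR:=\bigl(\cV+\ii(\cK-(m-2)I)\bigr)^{-1},\qquad \cH:=\operatorname{Re}\cR .
\end{equation}
For $m=2$, the moment operator of a matrix $Y$ with $N_1$ rows is
\begin{equation}\label{eq:H2}
\cH:=(3I+\cB^\top\cB-\cS)^{-1},\quad
\cB A:=\sqrt{N_1}\,\Pi\diag(YAY^\top),\quad
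\cS A:=Y^\top Y(A+A^\top)Y^\top Y .
\end{equation}

\paragraph{Entropic program and random filters}
Let $\cC(\cH)$ be the maximizer of
\begin{equation}\label{eq:entropy}
\Phi_\cH(\cC):=\beta\tr\bigl((\cH-I)\cC\bigr)-\tr(\cC\log\cC-\cC)
\quad\text{subject to}\quad \cC\succeq0,\ \ \tr_2\cC\preceq2I .
\end{equation}
To draw a \emph{random filter}, take a standard Gaussian $\Gamma\in\R^{d\times d}$ and a uniform $\lambda\in[1,2]$, and form
\begin{equation}\label{eq:filter}
\Lambda:=\sqrt r\,\cC(\cH)^{1/2}\Gamma,\qquad
\Psi:=\psi_\lambda\bigl((\Lambda\Lambda^\top)^{1/2}\bigr),\qquad
\psi_\lambda(t):=\min\bigl\{1,\bigl(2-\bigl||t|-\lambda\bigr|/\kappa\bigr)_+\bigr\}.
\end{equation}
Let $t_*$ be the least integer with $(C_1\kappa)^{t_*}\le(k\log^{C_1}n)^{-1}$.

\paragraph{Rounding and voting}
For $h\in\R^N$, write $|h|_q:=(N^{-1}\sum_j|h_j|^q)^{1/q}$. Set $\nu:=\sqrt{k/n}$. Given $w\in\R^N$, compute
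\begin{equation}\label{eq:round}
h\in\argmax\bigl\{w^\top h:\ h\in[0,1]^N,\ |(\Pi-G)h|_2\le\nu\log^{C_1}n\bigr\},\qquad
\cJ:=\{i\in\cI:h_i>1/2\}.
\end{equation}
The \emph{vote} of $w$ is the vector in $\{0,1\}^{nm}$ whose entry $(j,b)$ equals one exactly when
\begin{equation}\label{eq:vote}
\sum_{i\in\cI}(L_{ji})_{b1}\bigl(m\one\{i\in\cJ\}-1\bigr)>0 .
\end{equation}

\begin{algorithm}
\caption{Moment Filtering for Permutation Synchronization}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: the measurements $L$ and the parameter $\theta$.
\State \textbf{Compute} the moment operator $\cH$ of $([0,G],[0,G'],K)$, or of $[0,G]$ if $m=2$, and $\cC(\cH)$.
\For{$\lceil(C_1/\kappa)^{t_*}\log n\rceil$ independent trials}
\State Multiply $t_*$ independent random filters, and let $F$ be the lower right $N\times N$ block.
\State Compute the vote of each column of $NF$.
\State If the $m$ most frequent votes form a stack of permutation matrices, add it to the list.
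\EndFor
\State \textbf{Output}: the list.
\end{algorithmic}
\end{algorithm}

We count real arithmetic operations. Both optimization problems are convex and of polynomial size, and inverse-polynomial accuracy suffices in the proofs below.

\section{Theoretical Analysis}\label{sec:theory}

We first show that the moment operator separates the signal from the corruption (Section~\ref{sec:sep}). We then isolate the signal (Section~\ref{sec:iso}), deduce exact recovery (Section~\ref{sec:exact}), and prove the lower bounds (Section~\ref{sec:lower}).

\subsection{Definitions and Assumptions}

We write $a\lesssim b$ for $a\le Cb\log^Cn$, and $\tO(b)$ for a term of norm $\lesssim b$. When $m\le\log n$, this notation absorbs powers of $m$. An event holds \emph{with high probability} (w.h.p.) if its failure probability is $O(n^{-c})$, where $c$ can be made any prescribed constant by adjusting the other constants. Polynomially many such events can be intersected. The constant $C_0$ is chosen last, and no implicit constant depends on it.

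\begin{definition}[Additive instance]\label{def:additive}
A symmetric matrix $X$ with zero diagonal is an additive instance with parameter $k\ge1$ if
\[
X_{ij}=B_{ij}+s_{ij}\langle v_{\xi_i},v_{\xi_j}\rangle\qquad(i<j),
\]
where the pairs $(B_{ij},s_{ij})$ are independent of each other and of the labels, $|B_{ij}|\le9m\sqrt k$, $|s_{ij}|\le3$, and $\EE s_{ij}=1$. We extend $B$ and $S=(s_{ij})$ symmetrically with zero diagonals. A function of $(B,S)$ alone is called \emph{label-free}.
\end{definition}

\begin{assumption}[Scaling]\label{ass}
We have $2\le m\le\log n$, the matrix $X$ is an additive instance with parameter $k$, and $\varepsilon:=\sqrt k\,n^{-\alpha_m}\le\log^{-C_0}n$.
\end{assumption}

Put $\eta:=\sqrt{k/n}$. Let $M_0,G_0,K_0$ be the label-free matrices obtained from \eqref{eq:features} with $B$ in place of $X$, and let $z_i$ be the rows of $G_0$. Let $V\in\R^{N\times r}$ have rows $v_{\xi_i}$, $i\in\cI$, and let $D_c$ be the diagonal matrix formed from its $c$-th column. Define
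\[
\hV:=V/\sqrt N,\qquad Q:=\hV(\hV^\top\hV)^{-1/2},\qquad
O:=\begin{pmatrix}0&Q^\top\\Q&I-QQ^\top\end{pmatrix}.
\]
The matrix $O$ is symmetric and orthogonal. In $\R^d=\R^r\oplus\R^N$, set
\[
W:=\R^r\oplus0,\qquad Z:=0\oplus\operatorname{range}(G_0),\qquad \iota:=\Pi_W/\sqrt r,
\]
where $\Pi_W$ is the projection onto $W$. Thus $\iota$ is a unit vector of $W\otimes W$, and $O$ moves the random signal subspace to the fixed subspace $W$. The decompositions $W\oplus Z\oplus(W+Z)^\perp$ and $W\oplus Z'\oplus(W+Z')^\perp$ split $\R^d\otimes\R^d$ into nine label-free \emph{sectors}.

A triple $(Y,Y',K)$ is \emph{admissible} if $Y$ and $Y'$ have norm $\lesssim1$ and rows of norm $\lesssim\eta$, and $\|K\|_{\max}\lesssim\sqrt k$.

\subsection{Supporting Lemmas}

We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} in its rectangular form. If $\gamma_i$ are independent centered scalars with $|\gamma_i|\lesssim1$ and $H_i$ are fixed matrices of polynomial size, then w.h.p.
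\begin{equation}\label{eq:hoeff}
\Bigl\|\sum_i\gamma_iH_i\Bigr\|^2\lesssim\Bigl\|\sum_iH_iH_i^\top\Bigr\|+\Bigl\|\sum_iH_i^\top H_i\Bigr\| .
\end{equation}
This also controls functions of the labels, because
$\sum_i(H_{i,\xi_i}-\EE H_{i,\xi_i})=\sum_a\sum_i(\one\{\xi_i=a\}-1/m)H_{i,a}$.

\begin{lemma}[Reduction to an additive instance]\label{lem:dither}
Under Definition~\ref{def:model}, the score matrix $X$ is an additive instance with $k=\theta^{-2}$.
\end{lemma}

\begin{proof}
Given the ground truth, the entries $(L_{ij})_{11}$ are independent Bernoulli variables with means $\mu_{ij}=u_{ij}+\theta\one\{\xi_i=\xi_j\}$, where $u_{ij}=p(1-\pi_0)(U_{ij})_{11}$. Hence $\tau_{ij}$ has distribution function $\Theta_{\mu_{ij}}$, where $\Theta_\mu(t)=(t+1)/2+\mu(t^2-1)/8$. The variables $\omega_{ij}:=\Theta_{\mu_{ij}}(\tau_{ij})$ are therefore independent, uniform on $[0,1]$, and independent of the ground truth. Set
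\[
s_{ij}:=\frac6\theta\bigl(\Theta_{u_{ij}+\theta}^{-1}-\Theta_{u_{ij}}^{-1}\bigr)(\omega_{ij}),\qquad
B_{ij}:=\frac{6m}\theta\,\Theta_{u_{ij}}^{-1}(\omega_{ij})+s_{ij}.
\]
These give the required representation. The law $\Theta_\mu$ has mean $\mu/6$, so $\EE s_{ij}=1$. Its density is at least $1/4$, so $|\partial_\mu\Theta_\mu^{-1}|\le1/2$ and $|s_{ij}|\le3$.
\end{proof}

\begin{lemma}[Spectral features]\label{lem:features}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] The matrices $G$ and $G_0$ annihilate $\one$, have norm at most one, and have rows of norm $\lesssim\eta$. Moreover, $\dim Z\lesssim k$.
\item[(b)] W.h.p., $Q=\hV+\tO(n^{-1/2})$, $\|G_0Q\|\lesssim\eta$, and $G=G_0+QQ^\top+\tO(\eta)$.
\item[(c)] If $A$ is a complex matrix determined by $(B,S)$ and the labels outside $\cI$, then w.h.p.
\[
\|(G-G_0)A\|_F+\|Q^\top A\|_F\lesssim n^{-1/2}\|A\|_F .
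\]
\item[(d)] W.h.p., $\|GD_cG_0\|\lesssim\eta$ for every $c\in[r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rows of $M$ and $M_0$ have norm $\lesssim\eta$, and $f(t)^2\le\one\{|t|>1/3\}\le9t^2$. This gives (a).

Since $1-f$ is smooth and compactly supported, Fourier inversion and Duhamel's formula give a finite measure $\mu_f$, depending only on $f$, such that for symmetric $M_1,M_2$,
\begin{equation}\label{eq:duhamel}
\|(f(M_1)-f(M_2))A\|_F\le\int\|(M_1-M_2)e^{\ii tM_2}A\|_F\,d\mu_f(t).
\end{equation}
In particular, $f$ is Lipschitz in operator norm. By \eqref{eq:hoeff}, $\|S-\one\one^\top\|\lesssim\sqrt n$ w.h.p.; condition on such a value of $(B,S)$. Since $E\circ VV^\top=\sum_cD_cED_c$ for every $E$, we have for every labeling
\begin{equation}\label{eq:dM}
M-M_0=\Pi\hV\hV^\top\Pi+\tO(n^{-1/2}).
\end{equation}
By \eqref{eq:hoeff}, w.h.p.\ $\hV^\top\hV=I+\tO(n^{-1/2})$, $\Pi\hV=\hV+\tO(n^{-1/2})$, and $\|M_0\hV\|\lesssim\|M_0\|_F/\sqrt N\lesssim\eta$. Thus $\|G_0Q\|\le3\|M_0Q\|\lesssim\eta$. The matrix $M_1:=(I-QQ^\top)M_0(I-QQ^\top)$ satisfies $M_0=M_1+\tO(\eta)$ and $M=M_1+QQ^\top+\tO(\eta)$. As $f(M_1+QQ^\top)=f(M_1)+QQ^\top$, part (b) follows.

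For fixed $A$, the scalar Hoeffding inequality and Minkowski's inequality bound the $L^{\log n}$ norm of $\|\hV^\top A\|_F$ by $\tO(n^{-1/2})\|A\|_F$. By \eqref{eq:duhamel} with $M_2=M_0$, \eqref{eq:dM}, and Minkowski's inequality again, the same bound holds for $\|(G-G_0)A\|_F$. Markov's inequality gives (c).

Finally, $G_0D_cG_0=\sum_i(v_{\xi_i})_cz_iz_i^\top$ has mean zero. So does $\hV^\top D_cG_0=N^{-1/2}\sum_i(v_{\xi_i})_cv_{\xi_i}z_i^\top$, because $\sum_iz_i=0$. Both are $\tO(\eta)$ by \eqref{eq:hoeff}, and (d) follows from (b).
\end{proof}

The operator $\cK$ can amplify a change in the features by a factor $\sqrt k$. The next lemma shows that the damping term $\cV$ reduces this factor to $\sigma$. This gain is what yields the exponent $1/3$.

\begin{lemma}[Stability of the damped resolvent]\label{lem:stab}
Let $m\ge3$ and $k\le\sigma^4$. Consider admissible triples $(Y,Y',K)$ and $(Y_0,Y_0',K-E)$ of the same dimensions, with resolvents $\cR$ and $\cR_0$. Put $\Delta:=Y-Y_0$, $\Delta':=Y'-Y_0'$, and
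\[
\zeta(E):=\|(Y\otimes Y')^\top\cD_E(Y_0\otimes Y_0')\|+\zeta_1(E)/\sigma,
\]
where $\zeta_1(E)$ is the largest norm obtained by replacing one of the four feature matrices in the first term by the identity. Then $\cR-\cR_0$ equals $\tO(\zeta(E))$ plus a bounded number of terms $\cA\,\Xi\,\cA_0$. In each term, $\cA_0$ depends only on the second triple, and one of the following holds:
\begin{enumerate}
\item[(a)] $\Xi$ or $\Xi^\top$ is $\Delta\otimes I$ or $I\otimes\Delta'$, and $\|\cA\|\|\cA_0\|\lesssim\min\{\sigma,\sqrt k\}$;
\item[(b)] $\Xi$ or $\Xi^\top$ is $\Delta\otimes\Delta'$, and $\|\cA\|\|\cA_0\|\lesssim\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\cV^{-1/2}\cR^{-1}\cV^{-1/2}$ is the identity plus a skew-Hermitian operator. Hence
\begin{equation}\label{eq:damp}
\|\cV^{1/2}\cR\cV^{1/2}\|\le1,\qquad \|\cR\|\le1,\qquad
\|\cB_a\cR\|,\ \|\cR\cB_a^\top\|\lesssim\min\{\sigma,\sqrt k\}.
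\end{equation}
The same holds for the second triple, whose operators carry a subscript $0$. We expand
\[
\cR-\cR_0=-\cR\bigl(\cV-\cV_0+\ii(\cK-\cK_0)\bigr)\cR_0 .
\]
With $\mathbb Y:=Y\otimes Y'$, direct multiplication gives
\begin{align*}
\cK-\cK_0={}&\mathbb Y^\top\cD_E\mathbb Y_0
+(\Delta\otimes I)^\top\cB_{1,0}+(I\otimes\Delta')^\top\cB_{2,0}+(\Delta\otimes\Delta')^\top\cD_{K-E}\mathbb Y_0\\
&+\cB_1^\top(\Delta\otimes I)+\cB_2^\top(I\otimes\Delta')-\mathbb Y^\top\cD_K(\Delta\otimes\Delta').
\end{align*}
Each factor $\cB_a$ or $\cB_{a,0}$ is adjacent to its own resolvent, so \eqref{eq:damp} gives the asserted bounds for these terms. Next,
\[
\cV-\cV_0=\sigma^{-2}\sum_{a=1,2}\bigl[\cB_a^\top(\cB_a-\cB_{a,0})+(\cB_a^\top-\cB_{a,0}^\top)\cB_{a,0}\bigr].
\]
Telescope each difference one factor at a time, keeping the first triple on the left and the second on the right. By \eqref{eq:damp}, changing the kernel contributes $\tO(\zeta_1(E)/\sigma)$. Changing a feature matrix gives a term of type (a), with coefficient $\lesssim\sqrt k/\sigma\le\min\{\sigma,\sqrt k\}$.
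\end{proof}

\begin{lemma}[Stability of the entropic program]\label{lem:entropy}
Let $\bar\cH$ and $\cE$ be symmetric, with $\|\cE\|\le1/(2\beta)$. Then $\bar\cC:=\cC(\bar\cH)$ and $\cC:=\cC(\bar\cH+\cE)$ satisfy
\[
\|\cC^{1/2}-\bar\cC^{1/2}\|_F^2\le4\beta^2\tr(\bar\cC\cE^2).
\]
\end{lemma}

\begin{proof}
The entropy is strictly concave and has infinite slope at singular operators, so the maximizers are unique and positive definite. Let $D(\cC\|\bar\cC):=\tr(\cC\log\cC-\cC\log\bar\cC-\cC+\bar\cC)$. Expanding in the two eigenbases and using $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives $D(\cC\|\bar\cC)\ge\|\cC^{1/2}-\bar\cC^{1/2}\|_F^2$.

First-order optimality of $\bar\cC$ gives $\Phi_{\bar\cH}(\cC)\le\Phi_{\bar\cH}(\bar\cC)-D(\cC\|\bar\cC)$. Together with the optimality of $\cC$, this yields $D(\cC\|\bar\cC)\le\beta\tr(\cE(\cC-\bar\cC))$. On the other hand, $D(\cC\|\exp(\log\bar\cC+2\beta\cE))\ge0$. The Golden--Thompson inequality $\tr e^{H_1+H_2}\le\tr(e^{H_1}e^{H_2})$ therefore implies
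\[
2\beta\tr(\cE\cC)\le D(\cC\|\bar\cC)+\tr\bigl(\bar\cC(e^{2\beta\cE}-I)\bigr)
\le D(\cC\|\bar\cC)+2\beta\tr(\cE\bar\cC)+4\beta^2\tr(\bar\cC\cE^2).
\]
Combining the two estimates gives $D(\cC\|\bar\cC)\le4\beta^2\tr(\bar\cC\cE^2)$.
\end{proof}

\subsection{Separation of Signal and Corruption}\label{sec:sep}

\begin{theorem}[Structure of the moment operator]\label{th:sep}
Under Assumption~\ref{ass}, there is a label-free symmetric operator $\bar\cH$ such that the following hold with $\cE:=(O\otimes O')\cH(O\otimes O')-\bar\cH$.
\begin{enumerate}
\item[(i)] The operator $\bar\cH$ preserves every sector, $\bar\cH\iota=\iota$, and $\bar\cH\preceq\frac12I$ on the orthogonal complement of $\iota$ and $Z\otimes Z'$.
\item[(ii)] W.h.p., $\|\cE\|\lesssim\varepsilon$.
\item[(iii)] For each label-free $A\in Z\otimes Z'$, w.h.p., $\|\cE A\|_F\lesssim\varepsilon k^{-1/2}\|A\|_F$.
\end{enumerate}
\end{theorem}

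\begin{proof}
\textbf{Intuition behind the proof.}
We make two comparisons. Deleting the signal barely changes the action of $\cH$ on a fixed vector, which gives (iii). Replacing each image by $m$ copies, one for each label, makes signal and corruption exactly independent, which gives (i) and (ii). Steps 1--4 assume $m\ge3$, so that $\sigma\eta=\varepsilon$ and $\eta\le1/\sigma$.

\noindent\textbf{Step 1: Deleting the signal.}
Let $\cH_0$ be the moment operator of $([0,G_0],[0,G_0'],K_0)$. W.h.p., all row and column averages of $S_{\cI\cI'}\circ VV'^\top$ are $\tO(n^{-1/2})$. Therefore
\[
K-K_0=VV'^\top+E_1+E_2,\qquad E_1:=(S_{\cI\cI'}-\one\one^\top)\circ VV'^\top,\qquad \|E_2\|_{\max}\lesssim n^{-1/2}.
\]
Clearly $\zeta(E_2)\lesssim n^{-1/2}$. Given the labels and the features, $E_1$ has independent centered entries, because the features use only pairs within $\cI$ or within $\cI'$. In \eqref{eq:hoeff}, the right side is $\lesssim\eta^4$ for the operator with four feature matrices, and $\lesssim\eta^2$ for those with three. Hence $\zeta(E_1)\lesssim\eta^2+\eta/\sigma$. The same bound holds for $\zeta(VV'^\top)$ by Lemma~\ref{lem:features}(d), since $\cD_{VV'^\top}=\sum_cD_c\otimes D_c'$. Thus $\zeta(K-K_0)\lesssim n^{-1/3}$.

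Apply Lemma~\ref{lem:stab}. Use Lemma~\ref{lem:features}(c) once for each term of type (a), and once on each side for each term of type (b). For label-free $A$ this gives, w.h.p.,
\begin{equation}\label{eq:null}
\|(\cH-\cH_0)A\|_F\lesssim\varepsilon k^{-1/2}\|A\|_F,
\end{equation}
because $n^{-1/3}+\sigma n^{-1/2}+\sqrt k/n\le3n^{-1/3}=3\varepsilon k^{-1/2}$.

\noindent\textbf{Step 2: Rotating the features.}
The operator $(O\otimes O')\cH(O\otimes O')$ is the moment operator of $([0,G]O,[0,G']O',K)$. By Lemma~\ref{lem:features}(b),
\[
[0,G]O=[GQ,\ G-GQQ^\top]=[\hV,G_0]+\tO(\eta).
\]
Compare this triple with the \emph{sampled triple} $([\hV,G_0],[\hV',G_0'],K_0+VV'^\top)$. The kernels differ by $E_1+E_2$, and the bounds of Step 1 on $\zeta(E_1)$ and $\zeta(E_2)$ apply to these features as well. By Lemma~\ref{lem:stab}, the moment operators differ by $\tO(\sigma\eta+\sqrt k\,\eta^2+n^{-1/3})=\tO(\varepsilon)$.

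\noindent\textbf{Step 3: Averaging over the labels.}
The \emph{ideal triple} has indices $x=(i,a)\in\cI\times[m]$ and $x'=(j,b)\in\cI'\times[m]$, rows
\[
y_x=m^{-1/2}(N^{-1/2}v_a,\,z_i),\qquad y'_{x'}=m^{-1/2}(N^{-1/2}v_b,\,z_j'),
\]
and kernel $(K_0)_{ij}+\langle v_a,v_b\rangle$. The sampled triple is obtained by keeping the rows $(i,\xi_i)$ and $(j,\xi_j)$ and multiplying them by $\sqrt m$. We sample one side at a time, conditioning on the other. By symmetry it suffices to treat the first side. In this step, all operators refer to the triple before that side is sampled.

Define the slices $T_x:=\sum_{x'}K_{xx'}y'_{x'}y'^\top_{x'}$ and $T'_{x'}:=\sum_xK_{xx'}y_xy_x^\top$, which have norm $\lesssim\sqrt k$. Then
\begin{equation}\label{eq:slices}
\cK=\sum_xy_xy_x^\top\otimes T_x,\qquad
\cB_1^\top\cB_1=\sum_xy_xy_x^\top\otimes T_x^2,\qquad
\cB_2=\Bigl(\bigoplus_{x'}T'_{x'}\Bigr)(I\otimes Y').
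\end{equation}
Sampling replaces each sum over $x$ by an unbiased estimate. For $H_x:=\cV^{-1/2}(y_xy_x^\top\otimes T_x)\cV^{-1/2}$, the inequality $\cV\succeq I$ gives
\[
\Bigl\|\sum_xH_x^2\Bigr\|\le\max_x\|y_x\|^2\,\|\cV^{-1/2}\cB_1^\top\cB_1\cV^{-1/2}\|\lesssim\eta^2\sigma^2=\varepsilon^2 .
\]
The same bound holds with $T_x^2/\sigma^2$ in place of $T_x$, since $\|T_x\|\lesssim\sigma^2$. By \eqref{eq:hoeff}, both $\cK$ and $\sigma^{-2}\cB_1^\top\cB_1$ change by $\cV^{1/2}\tO(\varepsilon)\cV^{1/2}$. Also by \eqref{eq:hoeff}, every $T'_{x'}$ changes by $\tO(\sqrt k\,\eta)$, so $\cB_2/\sigma$ changes by $\tO(\varepsilon^2)$. Altogether $\cR^{-1}$ changes by $\cV^{1/2}\tO(\varepsilon)\cV^{1/2}$. By \eqref{eq:damp} and a Neumann series, $\cR$ changes by $\tO(\varepsilon)$.

\noindent\textbf{Step 4: The ideal operator.}
The families $(v_a)$, $(z_i)$ and $(z_j')$ each sum to zero, as do the rows and columns of $K_0$. For the ideal triple this gives
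\[
T_{(i,a)}=(v_av_a^\top-I_r)\oplus T_i^0,\qquad T_i^0:=\sum_j(K_0)_{ij}z_j'z_j'^\top .
\]
The first summand depends only on $a$, the second only on $i$, and both average to zero. Hence the cross terms $v_az_i^\top$ cancel in the first two sums of \eqref{eq:slices}. By symmetry the same is true of $\cB_2^\top\cB_2$. It follows that $\cK$ and $\cV$ preserve every sector, and that on $Z\otimes Z'$ the ideal moment operator equals $\cH_0$. On sectors other than $W\otimes W$ and $Z\otimes Z'$ we have $\cK=0$, so the moment operator there is $\cV(\cV^2+(m-2)^2I)^{-1}\preceq\frac12I$.

On $W\otimes W$ we have $\cV=I+\tO(\sigma^{-2})$ and
\[
\cK=\frac1m\sum_a(v_a\otimes v_a)(v_a\otimes v_a)^\top-I .
\]
The vectors $v_a\otimes v_a/\sqrt m$ have Gram matrix $(m-2)I+m^{-1}\one\one^\top$. Thus $\cK\iota=(m-2)\iota$, and all other eigenvalues on this sector are at most $m-3$. Define $\bar\cH$ as the ideal moment operator with $\cV$ replaced by $I$ on $W\otimes W$. This replacement costs $\tO(\sigma^{-2})=\tO(\varepsilon)$. We have proved (i) and (ii).

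\noindent\textbf{Step 5: The case $m=2$.}
Now $v_a=\pm1$ and $\sqrt k\,\eta=\varepsilon^2$. All feature matrices considered have norm at most $1+o(1)$, so $\|\cH\|$ and $\|\cB\cH\|$ are bounded. For two feature matrices $Y,Y_0$,
\begin{equation}\label{eq:two}
\cH-\cH_0=-\cH\bigl[\cB^\top(\cB-\cB_0)+(\cB-\cB_0)^\top\cB_0-(\cS-\cS_0)\bigr]\cH_0 .
\end{equation}
Since $\|\diag(AY^\top)\|\lesssim\eta\|A\|_F$, this implies
\begin{equation}\label{eq:lip2}
\|\cH-\cH_0\|\lesssim\sqrt k\,\|Y-Y_0\| .
\end{equation}
So the comparison of Step 2 costs $\tO(\varepsilon^2)$.

To prove \eqref{eq:null}, take $Y=[0,G]$, $Y_0=[0,G_0]$ and $\Delta=G-G_0$. For label-free $A$, Lemma~\ref{lem:features}(c) bounds both $\|(\cB-\cB_0)A\|$ and $\|(\cS-\cS_0)A\|_F$ by $\tO(\eta)\|A\|_F$. For label-free $u\perp\one$ and $D=\diag(u)$, the nonzero block of $(\cB-\cB_0)^\top u$ is
\[
\sqrt N(\Delta DG_0+G_0D\Delta+\Delta D\Delta).
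\]
Write $\Delta=\hV\hV^\top+\Delta_1$ with $\|\Delta_1\|\lesssim\eta$. Since $\hV^\top D\hV=0$, we have $\Delta D\Delta=\Delta D\Delta_1+\Delta_1D\hV\hV^\top$. Lemma~\ref{lem:features}(c), applied to $DG_0$ and to $D$, now gives $\|(\cB-\cB_0)^\top u\|_F\lesssim\eta\|u\|$. As $\eta\le\varepsilon k^{-1/2}$, \eqref{eq:two} yields \eqref{eq:null}.

For the sampling step, let $b_{(i,a)}:=(v_a,\sqrt Nz_i)^{\otimes2}$, which has norm $\lesssim k$. The ideal $\cB^\top\cB$ is the covariance of these $2N$ vectors, and the sampled one is the covariance of the vectors $b_{(i,\xi_i)}$. Let $\bar b$ be the ideal mean and put $\cV:=I+\cB^\top\cB$ for the ideal features. Apply \eqref{eq:hoeff} to the matrices $N^{-1}\cV^{-1/2}(b_x-\bar b)(b_x-\bar b)^\top\cV^{-1/2}$, whose squares sum to $\tO(k^2/N)$, and to the sample mean. The covariance changes by $\cV^{1/2}\tO(k/\sqrt N)\cV^{1/2}$, and $\cS$ changes by $\tO(\eta)$. Since the ideal $\cH^{-1}$ dominates $\cV$, the moment operator changes by $\tO(\varepsilon^2)$.

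Let $\bar\cH$ be the ideal moment operator. For $A=\left(\begin{smallmatrix}a&b^\top\\c&A_1\end{smallmatrix}\right)$, the term $\|G_0(b+c)\|^2$ appears in both $\|\cB A\|^2$ and $\langle A,\cS A\rangle$, and cancels. What remains is
\[
\langle A,\bar\cH^{-1}A\rangle=\langle A,\cH_0^{-1}A\rangle-2a^2 .
\]
Since $\cH_0=\frac13I$ outside $Z\otimes Z'$, properties (i) and (ii) follow.

\noindent\textbf{Conclusion.}
Let $A\in Z\otimes Z'$ be label-free and put $\mathbb O:=O\otimes O'$. In both cases $\bar\cH A=\cH_0A\in Z\otimes Z'$, so
\[
\mathbb O\,\cE A=\cH(\mathbb O-I)A+(\cH-\cH_0)A-(\mathbb O-I)\cH_0A .
\]
For $u\in\R^N$ we have $\|(O-I)(0,u)\|=\sqrt2\|Q^\top u\|$. Lemma~\ref{lem:features}(c) therefore bounds the first and last terms by $\tO(n^{-1/2})\|A\|_F$, and \eqref{eq:null} bounds the middle term. This proves (iii).
\end{proof}

\subsection{Isolation of the Signal Subspace}\label{sec:iso}

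Theorem~\ref{th:sep} places no restriction on the spectrum in $Z\otimes Z'$, where the adversary may create about $k^2$ eigenvalues near one. The constraint in \eqref{eq:entropy} caps the total weight of this sector at about $k$. That is exactly the weight for which (iii) suffices.

\begin{theorem}[Success of one trial]\label{th:trial}
Let $\delta:=(8\log n)^{-2}$. Under Assumption~\ref{ass}, w.h.p.\ over $X$, each trial of Algorithm~\ref{alg} satisfies $\|F-\hV\hV^\top\|_F\le\delta$ with probability at least $\frac12(c\kappa)^{t_*}$, where $c>0$ is absolute.
\end{theorem}

\begin{proof}
The program and the law of the filters are equivariant under $O\otimes O'$. We work in the rotated coordinates, in which the moment operator is $\bar\cH+\cE$.

\noindent\textbf{Step 1: The ideal maximizer.}
Let $\bar\cC:=\cC(\bar\cH)$. Changing the sign of one of the three summands in either tensor factor preserves this program. By uniqueness, $\bar\cC$ preserves every sector, and the optimization over $W\otimes\R^d$ separates from the rest. On that space the unconstrained maximizer is $\exp(\beta(\bar\cH-I))$. Its trace is at most $1+d^2e^{-\beta/2}\le2$, so it is feasible and equals $\bar\cC$ there.

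Consider any remaining sector other than $Z\otimes Z'$, and let $\tau$ be the trace of $\bar\cC$ on it. Scaling this block down preserves feasibility, so the derivative of the objective in the scaling factor is nonnegative. This gives $0\le-\beta\tau/2+\tau\log(d^2/\tau)$, that is, $\tau\le d^2e^{-\beta/2}$. Consequently,
\[
\bar\cC=\iota\iota^\top\oplus\cC_Z\oplus\cC_{\rm rest},\qquad
\tr\cC_Z\le2\dim Z\lesssim k,\qquad \tr\cC_{\rm rest}\le n^{-10},
\]
where $\iota\iota^\top$ is the projection onto $\iota$ and $\cC_Z$ is a label-free operator on $Z\otimes Z'$.

Apply Theorem~\ref{th:sep}(iii) to the eigenvectors of $\cC_Z$, and (ii) to the other two summands. This gives $\tr(\bar\cC\cE^2)\lesssim\varepsilon^2$. By Lemma~\ref{lem:entropy}, w.h.p.,
\begin{equation}\label{eq:root}
\bigl\|\cC(\bar\cH+\cE)^{1/2}-\iota\iota^\top-\cC_Z^{1/2}\bigr\|_F\lesssim\varepsilon .
\end{equation}

\noindent\textbf{Step 2: One filter.}
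Let $g:=\langle\iota,\Gamma\rangle$ and $\bar\Lambda:=g\Pi_W+\sqrt r\,\cC_Z^{1/2}\Gamma$. The second summand lies in $Z\otimes Z'$ and is independent of $g$. The event $|g-\lambda|\le\kappa$ has probability at least $c\kappa$, and we condition on it. Then $\lambda$ has a bounded density and is still independent of $\cC_Z^{1/2}\Gamma$. The filter built from $\bar\Lambda$ is therefore $\bar\Psi=\Pi_W+\Psi_Z$, where $\Psi_Z$ is supported on $Z$ and $\EE\Psi_Z^2\preceq C\kappa I$.

The conditional second-moment operator of $\Gamma$ is at most $9I$, so \eqref{eq:root} gives $\EE\|\Lambda-\bar\Lambda\|_F\lesssim\varepsilon$. A scalar Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm with the same constant. Applying this to the symmetric dilations of $\Lambda$ and $\bar\Lambda$ gives $\EE\|\Psi-\bar\Psi\|_F\lesssim\varepsilon$.

\noindent\textbf{Step 3: The product.}
Condition on this event in all $t_*$ rounds. The filters have norm at most one and $t_*=O(\log n)$, so the actual and ideal products differ by $\tO(\varepsilon)$ in expected Frobenius norm. The ideal product is $\Pi_W$ plus a matrix whose expected squared Frobenius norm is at most $(C\kappa)^{t_*}\dim Z$. This is $o(\delta^2)$ for large $C_1$. By Markov's inequality, the actual product is within $\delta/2$ of $\Pi_W$ with conditional probability at least $1/2$. Finally, $O\Pi_WO=0\oplus QQ^\top$ and $\|QQ^\top-\hV\hV^\top\|_F\lesssim n^{-1/2}$.
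\end{proof}

An error fraction of order $\delta$ is too large for voting, because the corrupted measurements at mislabeled images can outweigh a signal of strength $\theta$. The rounding program reduces the error to the required level. Let $\chi_c\in\{0,1\}^N$ be the indicator of the class $\cJ_c:=\{i\in\cI:\xi_i=c\}$.

\begin{theorem}[Uniform rounding]\label{th:round}
Suppose that Assumption~\ref{ass} holds and $\nu\ge\eta$. In \eqref{eq:round}, allow $G$ to be replaced by $G+\tO(\nu)$. W.h.p., for every $c\in[m]$ and every $w$ with $|w-(m\chi_c-\one)|_2\le1/(8m)$, the output satisfies $|\cJ\triangle\cJ_c|\lesssim N\nu^2$.
\end{theorem}

\begin{proof}
W.h.p., every class has size $N/m+\tO(\sqrt n)\ge N/(2m)$. By Lemma~\ref{lem:features}(b), $\chi_c=(\one+Vv_c)/m$ is feasible when $C_1$ is large. The same lemma shows that every feasible $h$ has the form
\[
h_j=a_{\xi_j}+g_j+u_j,\qquad g=G_0h,\qquad |u|_2\lesssim\nu,
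\]
where $a_b\in[0,1]$ is the average of $h$ on $\cJ_b$.

Let $\phi(t):=\min\{1,\operatorname{dist}(t,[0,1])\}^2$. A sum of independent $[0,1]$-valued variables with mean $\mu$ is at least $\mu/2-t$ with probability at least $1-e^{-t}$. The range of $G_0$ is label-free, so we may take a union bound over an $n^{-2}$-net of the pairs $(a,g)$ with $a\in[0,1]^m$, $g\in\operatorname{range}(G_0)$ and $|g|_2\le1$. W.h.p., all such pairs satisfy
\[
\frac1m\sum_{j}\sum_{b}\phi(a_b+g_j)\le2\sum_j\phi(a_{\xi_j}+g_j)+C(m+\dim Z)\log n .
\]
For feasible $h$ we have $\phi(a_{\xi_j}+g_j)\le u_j^2$, so the right side is $\lesssim N\nu^2$.

Put $e:=h-\chi_c$ and $\gamma:=2m|e|_1$. Then $a_c\ge1-\gamma$ and $a_b\le\gamma$ for $b\ne c$. Fixing one such $b$, we get
\[
|e_j|\le2\gamma+|u_j|+\min\{1,(|g_j|-\gamma)_+\}
\le2\gamma+|u_j|+\bigl(\phi(a_c+g_j)+\phi(a_b+g_j)\bigr)^{1/2}.
\]
Thus $|e|_2\le4m|e|_1+\tO(\nu)$ for every feasible $h$. The box constraint gives $N^{-1}(m\chi_c-\one)^\top e\le-|e|_1$, while a maximizer has $w^\top e\ge0$. Hence $|e|_1\le|e|_2/(8m)$ at a maximizer. It follows that $|e|_2\lesssim\nu$, and each index in $\cJ\triangle\cJ_c$ has $|e_j|\ge1/2$.
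\end{proof}

\subsection{End-to-End Exact Recovery}\label{sec:exact}

When $m$ is large, the randomness of the ground truth separates clean from corrupted measurements directly.

\begin{theorem}[Recovery with many objects]\label{th:cycles}
Fix $\epsilon\in(0,1)$. Under Definition~\ref{def:model}, suppose that $m\ge\log n$ and $np\pi_0\ge\max\{(np)^\epsilon,C_0\log n\}$. With probability $1-O(n^{-1})$, a list of size at most $4/\pi_0$ containing the ground truth can be computed in time $n^{O(1/\epsilon)}m^{O(1)}$.
\end{theorem}

\begin{proof}
Let $t_0:=\lceil\log n/\log(n\theta/8)\rceil$ and $\ell:=2t_0+5$. W.h.p., all observed degrees are at most $2np$. The observed cycles of length at most $\ell$ then number at most $n(2np)^\ell=n^{O(1/\epsilon)}$ and can be enumerated. Call a cycle consistent if its measurements multiply to the identity. Partition the observed edges by the equivalence relation generated by lying on a common consistent cycle of length at most $\ell$.

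A cycle with both clean and corrupted edges has a vertex $i$ incident to one edge of each kind. The matrix $P_i$ occurs exactly once in the product around the cycle, so the product is uniform given $(A_{ij},C_{ij},U_{ij})_{i<j}$. Since $m!=n^{\omega(1)}$, w.h.p.\ no such cycle is consistent. Hence no class mixes the two kinds of edges.

The clean graph is $G(n,\theta)$. By Chernoff and union bounds, w.h.p.\ every set of $s\le1/\theta$ vertices has at least $sn\theta/8$ outside neighbors, and any two disjoint sets of size at least $n/16$ are adjacent. After deleting any one vertex, every ball of radius $t_0+1$ thus has at least $n/16$ vertices, and the diameter is at most $\ell-2$. Any two adjacent clean edges therefore lie on a clean cycle of length at most $\ell$. So the clean edges form a single class.

For each class with at least $\theta n^2/4$ edges, output the permutations obtained by propagating its measurements along a spanning forest. W.h.p.\ the clean class qualifies. There are at most $pn^2$ edges in total, which bounds the list size.
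\end{proof}

\begin{theorem}[Exact list recovery under oblivious corruption]\label{th:main}
There are absolute constants $C_0,C$ such that the following holds. Under Definition~\ref{def:model}, let $m\ge2$ be arbitrary and suppose that
\[
p\pi_0\ge n^{-\alpha_m}\log^{C_0}n .
\]
With probability $1-O(n^{-1})$, a list of size at most $(p\pi_0)^{-2-o(1)}\log^Cn$ containing the ground truth can be computed in time polynomial in $n$ and $m$.
\end{theorem}

\begin{proof}
For $m\ge\log n$, apply Theorem~\ref{th:cycles} with $\epsilon=2/3$. Otherwise run Algorithm~\ref{alg}. Assumption~\ref{ass} holds by Lemma~\ref{lem:dither}. Since $t_*=O(1+\log k/\log\log n)$, the number of trials is at most $k^{1+o(1)}\log^Cn$. By Theorem~\ref{th:trial}, with probability $1-O(n^{-1})$ some trial has $\|F-\hV\hV^\top\|_F\le\delta$.

Column $i$ of $N\hV\hV^\top$ is $m\chi_{\xi_i}-\one$. In that trial, all but $\delta N$ columns of $NF$ are therefore within $\sqrt\delta\le1/(8m)$ of their targets in the norm $|\cdot|_2$. By Theorem~\ref{th:round}, each such column $i$ produces a set $\cJ$ with $|\cJ\triangle\cJ_{\xi_i}|\lesssim k$.

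Consider the sum in \eqref{eq:vote} with $\cJ=\cJ_c$. Given $P_j$, its terms are independent and bounded by $m$. A corrupted measurement contributes mean zero because $\xi_i$ is uniform. Hence each term with $i\ne j$ has mean $\theta((P_j)_{bc}-1/m)$. By Hoeffding's inequality, w.h.p., for all $j,b,c$ the sum is
\[
\theta N\bigl((P_j)_{bc}-1/m\bigr)+\tO(\sqrt n).
\]
Replacing $\cJ_c$ by any set within distance $\tO(k)$ changes it by $\tO(k)$. Since $(\sqrt n+k)/(\theta n)\le2\varepsilon$, the sign of the sum determines $(P_j)_{bc}$. Each good column $i$ thus votes exactly for column $\xi_i$ of $\bar P$. Every column of $\bar P$ receives at least $N/(2m)-\delta N>\delta N$ votes, and any other vector receives at most $\delta N$.
\end{proof}

\subsection{Optimality of the Exponents and the List Size}\label{sec:lower}

In this subsection $p=1$, $m\ge2$ is fixed, $q:=m!$, and constants may depend on $m$.

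\begin{theorem}[Low-degree lower bound]\label{th:lower}
Fix $\epsilon\in(0,1/6)$ and let $n^{-1/2}\log n\le\pi_0\le n^{-\alpha_m-\epsilon}$. There are distributions $\mathbb P$ and $\mathbb Q$ of $L$, with $\mathbb P$ following Definition~\ref{def:model}, that have the following properties.
\begin{enumerate}
\item[(a)] Uniformly over polynomials $\varphi$ of degree at most $D:=n^{\epsilon/2}$ in the entries of $L$,
\[
|\EE_{\mathbb P}\varphi-\EE_{\mathbb Q}\varphi|\le o(1)\sqrt{\Var_{\mathbb Q}\varphi}.
\]
\item[(b)] A polynomial-time algorithm whose list contains the ground truth with $\mathbb P$-probability $1-o(1)$ yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ with vanishing error.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Construction.}
Let $k:=\lceil n^{2\alpha_m+\epsilon}\rceil$. Let $\rho$ range over the nontrivial irreducible representations of $\Perm(m)$, realized by real orthogonal matrices of size $d_\rho$. For matrices $Y_i^\rho\in\R^{d_\rho\times k}$ and $g\in\Perm(m)$, set
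\[
w_{ij}(g;Y):=\sum_\rho\bigl\langle\rho(g),Y_i^\rho(Y_j^\rho)^\top\bigr\rangle,\qquad
\mu_{ij}(g;Y):=\frac{1+\pi_0w_{ij}(g;Y)}q .
\]
Then $\sum_g\mu_{ij}(g;Y)=1$. Under $\widetilde{\mathbb Q}$, all entries of $Y$ are independent standard Gaussians. Under $\widetilde{\mathbb P}$,
\[
Y_i^\rho=\bigl[\sqrt{d_\rho}\,\rho(P_i),\ \Gamma_i^\rho\bigr]O^\rho,
\]
with independent standard Gaussian matrices $\Gamma_i^\rho$ and Haar orthogonal matrices $O^\rho$.

Condition $\widetilde{\mathbb Q}$ on $\pi_0\max_{i<j,g}|w_{ij}(g;Y)|\le1/2$, and condition $\widetilde{\mathbb P}$ on $\pi_0\max_{i<j,g}|w_{ij}(g;\Gamma)|\le1/2$. Since $k\pi_0^2\le2n^{-\epsilon}$, Bernstein's inequality shows that each event fails with probability at most $e^{-cn^\epsilon}$. Given $Y$, draw the $L_{ij}$ independently from $\mu_{ij}(\cdot\,;Y)$. This defines $\mathbb Q$ and $\mathbb P$.

The identity $\sum_\rho d_\rho\langle\rho(g),\rho(h)\rangle=q\one\{g=h\}-1$ shows that under $\mathbb P$,
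\[
\mu_{ij}(g;Y)=\pi_0\one\{g=P_iP_j^\top\}+\frac{1-\pi_0+\pi_0w_{ij}(g;\Gamma)}q .
\]
The second term is nonnegative and depends only on $\Gamma$, which is independent of the ground truth. So $\mathbb P$ follows Definition~\ref{def:model}.

\noindent\textbf{Step 2: Polynomials in $Y$.}
By Schur orthogonality, $x_i:=(\sqrt{d_\rho}\rho(P_i))_\rho\in\R^{q-1}$ is centered and has identity covariance. For $m=2$ its third moment also vanishes. Let $h_j$ be the expectation of the $j$-th normalized Hermite tensor at $x_i$. Then $h_j=0$ for $1\le j<1/\alpha_m$. Also $\|h_j\|\le C^j$, because normalized Hermite polynomials are uniformly bounded on bounded sets.

Under $\widetilde{\mathbb P}$, the rotations determine an isometry $J$ such that $Y_i$ is $Jx_i$ plus a standard Gaussian vector orthogonal to the range of $J$. Given $J$, the expected Hermite tensors of $Y_i$ are $J^{\otimes j}h_j$. For an independent copy $J'$, the matrix $J^\top J'$ is built from corners of bounded size of $k\times k$ Haar matrices, so $\EE\|J^\top J'\|^\ell\le(C\ell/k)^{\ell/2}$. At most $2^\ell n^{\alpha_m\ell}$ degree sequences $(j_1,\dots,j_n)$ with sum $\ell$ have all $h_{j_i}\ne0$. The squared Hermite coefficients of $\widetilde{\mathbb P}$ in degrees $1,\dots,4D$ therefore sum to
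\[
\sum_{1\le\sum_ij_i\le4D}\EE\prod_i\bigl\langle h_{j_i},(J^\top J')^{\otimes j_i}h_{j_i}\bigr\rangle
\le\sum_{\ell\ge1}\Bigl(\frac{CDn^{2\alpha_m}}k\Bigr)^{\ell/2}=o(1).
\]
Writing $\|\cdot\|_s$ for the norm of $L^s(\widetilde{\mathbb Q})$, we obtain
\begin{equation}\label{eq:ld}
|\EE_{\widetilde{\mathbb P}}H-\EE_{\widetilde{\mathbb Q}}H|\le o(1)\|H\|_2\qquad\text{for all polynomials $H$ of degree at most $4D$.}
\end{equation}

\noindent\textbf{Step 3: Polynomials in $L$.}
Assume $\EE_{\mathbb Q}\varphi=0$. Let $H(Y)$ be the integral of $\varphi$ against the product of the signed measures $\mu_{ij}(\cdot\,;Y)$. It is a polynomial of degree at most $2D$, and it equals $\EE[\varphi\mid Y]$ on the conditioning events. Gaussian hypercontractivity gives $\|H\|_4\le3^D\|H\|_2$. Applying \eqref{eq:ld} to $H^2$ then gives $\EE_{\widetilde{\mathbb P}}H^2\le2\cdot9^D\|H\|_2^2$.

Since $9^De^{-cn^\epsilon/2}\to0$, the Cauchy--Schwarz inequality shows that conditioning changes the two means of $H$ by $o(\|H\|_2)$. It also changes the second moment under $\widetilde{\mathbb Q}$ by a factor $1+o(1)$, so Jensen's inequality gives $\|H\|_2^2\le2\EE_{\mathbb Q}\varphi^2$. Now \eqref{eq:ld} proves (a).

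\noindent\textbf{Step 4: A test from a list.}
For $x\in\{\pm1\}^n$, let $T(x):=\sum_{i\ne j}x_ix_j\det L_{ij}$. Let $y_i\in\R^k$ be the component of $Y_i$ in the sign representation. Then $\EE[\det L_{ij}\mid Y]=\pi_0\langle y_i,y_j\rangle$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ under either law, all $x$ satisfy
\[
T(x)=\pi_0\Bigl\|\sum_ix_iy_i\Bigr\|^2+O(\pi_0nk+n^{3/2}).
\]
The error term is $o(\pi_0n^2)$. Under $\mathbb P$, the choice $x_i=\det P_i$ gives $\|\sum_ix_iy_i\|\ge n$. Under $\mathbb Q$, Gaussian concentration and a net of the unit sphere, together with $k\log n=o(n)$, give
\[
\max_x\Bigl\|\sum_ix_iy_i\Bigr\|=\max_{\|u\|=1}\sum_i|\langle y_i,u\rangle|\le\bigl(\sqrt{2/\pi}+o(1)\bigr)n .
\]
The test accepts $\mathbb P$ if the determinants of some list element form a vector $x$ with $T(x)\ge0.8\pi_0n^2$.
\end{proof}

\begin{proposition}[Necessary list size]\label{prop:list}
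Let $n^{-1/2}\le\pi_0\le1/2$. There is an oblivious corruption for which any procedure whose list contains the ground truth with probability at least $1/2$ needs lists of size at least $c/(\pi_0^2\log n)$.
\end{proposition}

\begin{proof}
Take $k=\lfloor c'/(\pi_0^2\log n)\rfloor$ independent uniform families $(P_i^{(s)})_{i\le n}$, the first being the ground truth. We may assume $k\ge2$. Consider the weights
\[
\frac1q+\pi_0\sum_{s=1}^k\Bigl(\one\{g=P_i^{(s)}(P_j^{(s)})^\top\}-\frac1q\Bigr),\qquad g\in\Perm(m).
\]
For small $c'$, Hoeffding's inequality shows that with probability $1-o(1)$ the terms with $s\ge2$ contribute at least $-1/(2q)$ for all $i,j,g$. On this event, which is independent of the ground truth, the weights are the law of $L_{ij}$ under an oblivious corruption. Off the event, use uniform corruption. The joint law of the families and $L$ is within $o(1)$ in total variation of a law that is symmetric in the $k$ families. Each family therefore lies in the list with probability at least $1/2-o(1)$. With probability $1-o(1)$, no two families agree up to a right permutation, so the list size must reach $(1/2-o(1))k$.
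\end{proof}

\appendix

\section{Sparse Observations: Extension of the Theory}\label{sec:sparse}

Theorem~\ref{th:main} treats a missing pair like a corrupted one, and so it requires polynomial degrees. A denoising step removes this requirement.

\begin{corollary}[Recovery on sparse graphs]\label{cor:sparse}
Under Definition~\ref{def:model}, let $m\ge2$ be arbitrary and suppose that $np\pi_0^8\ge\log^{C}n$ for a sufficiently large absolute constant $C$. With probability $1-O(n^{-1})$, a list of size at most $\pi_0^{-2-o(1)}\log^Cn$ containing the ground truth can be computed in time polynomial in $n$ and $m$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:cycles} covers $m\ge\log n$. Otherwise set $k:=\pi_0^{-2}\le n^{1/4}$ and $\nu:=(np\pi_0^2)^{-1/2}\ge\eta$. Assign each observed pair to one of two batches by a fair coin.

Let $\mu$ have zero diagonal and entries $\mu_{ij}=\pi_0\one\{\xi_i=\xi_j\}+(1-\pi_0)(U_{ij})_{11}$. Then $X:=m\mu/\pi_0$ is an additive instance with $s_{ij}=1$, and it satisfies Assumption~\ref{ass}. Form the matrix of first-batch entries $2(L_{ij})_{11}/p$, filled with zeros. By the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}, it is within $\tO(\sqrt{n/p})$ of $\mu$ w.h.p. Let $\widehat\mu$ be a nearest matrix to it in operator norm among symmetric matrices with zero diagonal and entries in $[0,1]$. Run Algorithm~\ref{alg} with the scores $\widehat X:=m\widehat\mu/\pi_0=X+\tO(n\nu)$, and vote with the second batch.

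The resulting triple is admissible, and its features differ from those of $X$ by $\tO(\nu)$. To control the kernel, factoring into a block row, $E$, and a block column gives
\[
\Bigl\|\sum_{i,j}E_{ij}H_i\otimes H_j'\Bigr\|\le\|E\|\,\Bigl\|\sum_iH_iH_i^\top\Bigr\|^{1/2}\Bigl\|\sum_jH_j'^\top H_j'\Bigr\|^{1/2}.
\]
Applied to each operator in the definition of $\zeta$, or to its transpose, this yields $\zeta(E)\lesssim\eta^2\|E\|$. By Lemma~\ref{lem:stab} and \eqref{eq:lip2}, the moment operator changes by $\tO(k\nu)$. Theorem~\ref{th:sep} therefore holds with $\varepsilon$ replaced by $\varepsilon+k^{3/2}\nu=\varepsilon+(np\pi_0^8)^{-1/2}$. The proof of Theorem~\ref{th:trial} is unchanged, and Theorem~\ref{th:round} gives $|\cJ\triangle\cJ_c|\lesssim k/p$.

By Bernstein's inequality, the second-batch sum in \eqref{eq:vote} for an exact class is $\frac12\theta N((P_j)_{bc}-1/m)+\tO(\sqrt{np})$. Condition on the ground truth, the first batch and the random filters, which determine $\cJ$. Each other pair then belongs to the second batch independently with probability at most $p$. So replacing $\cJ_c$ by $\cJ$ changes the sum by $\tO(k)$ w.h.p. Both errors are $o(\theta N/m)$, and the proof ends as for Theorem~\ref{th:main}.
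\end{proof}

\begin{thebibliography}{99}

\bibitem{ABD} F. Agrimonti, M. Bressan, and T. d'Orsi, \emph{On finding randomly planted cliques in arbitrary graphs}, arXiv:2505.06725, 2025.

\bibitem{BKW} A. S. Bandeira, D. Kunisky, and A. S. Wein, \emph{Computational hardness of certifying bounds on constrained PCA problems}, ITCS, 2020.

\bibitem{BHSV} R.-D. Buhai, Y. Hua, D. Steurer, and A. V\'ari-Kakas, \emph{Finding colorings in one-sided expanders}, arXiv:2508.02825, 2025.

\bibitem{CC} Y. Chen and E. J. Cand\`es, \emph{The projected power method: an efficient algorithm for joint alignment from pairwise differences}, Comm. Pure Appl. Math., 71 (2018).

\bibitem{CGH} Y. Chen, L. Guibas, and Q. Huang, \emph{Near-optimal joint object matching via convex relaxation}, ICML, 2014.

\bibitem{CT} M. Cucuringu and H. Tyagi, \emph{An extension of the angular synchronization problem to the heterogeneous setting}, Found. Data Sci., 4 (2022).

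\bibitem{DF} R. David and U. Feige, \emph{On the effect of randomness on planted 3-coloring models}, STOC, 2016.

\bibitem{DH} R. Dudeja and D. Hsu, \emph{Statistical-computational trade-offs in tensor PCA and related problems via communication complexity}, Ann. Statist., 52 (2024).

\bibitem{GVX} N. Goyal, S. Vempala, and Y. Xiao, \emph{Fourier PCA and robust tensor decomposition}, STOC, 2014.

\bibitem{HSSS} S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer, \emph{Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors}, STOC, 2016.

\bibitem{HL} V. Huroyan and G. Lerman, \emph{Recovery theory for projected power iterations in permutation synchronization}, arXiv:2609.09502, 2026.

\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636, 2019.

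\bibitem{LS} G. Lerman and Y. Shi, \emph{Robust group synchronization via cycle-edge message passing}, Found. Comput. Math., 22 (2022).

\bibitem{Ling} S. Ling, \emph{Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods}, Appl. Comput. Harmon. Anal., 60 (2022).

\bibitem{MSS} T. Ma, J. Shi, and D. Steurer, \emph{Polynomial-time tensor decompositions with sum-of-squares}, FOCS, 2016.

\bibitem{MW} C. Mao and A. S. Wein, \emph{Optimal spectral recovery of a planted vector in a subspace}, arXiv:2105.15081, 2021.

\bibitem{PKS} D. Pachauri, R. Kondor, and V. Singh, \emph{Solving the multi-way matching problem by permutation synchronization}, NeurIPS, 2013.

\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).

\bibitem{VX} S. Vempala and Y. Xiao, \emph{Max vs min: tensor decomposition and ICA with nearly linear sample complexity}, COLT, 2015.

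\bibitem{WS} L. Wang and A. Singer, \emph{Exact and stable recovery of rotations for robust synchronization}, Inf. Inference, 2 (2013).

\end{thebibliography}

\end{document}
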